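# The choice of perturbation in the extended Zermelo model

Claude

*Autonomous unpublished manuscript*

In 2000, Conner and Grant extended Zermelo's ranking to arbitrary outcome matrices by adding a vanishing multiple of a uniform perturbation. They asked about other perturbations, and they proposed, as a probably intractable alternative, the ordering of greatest metric density in a cone of perturbations. We show that, as the number $n$ of objects grows, a perturbation gives the same winning probabilities as the uniform one (on average over pairs, uniformly in the outcome matrix) if and only if, after scaling, it has asymptotically the same directed cuts. We then take the cone of all nonnegative perturbations and compare orderings by their reversed pairs, weighted by the margins in the extended model. The worst-case distance from a densest ordering to the extended ranking has exact order $(\log n/n)^{1/4}$. For integer outcome matrices written in binary, a densest ordering can be approximated to this order in polynomial time, while accuracy $n^{-1/4-\delta}$ is NP-hard for every $\delta>0$.

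## 1 Introduction

Consider $n\ge2$ objects, and let $a_{ij}$ record how often object $i$ has been preferred to object $j$. The *outcome matrix* $A=(a_{ij})$ may be any nonnegative matrix with zero diagonal. Zermelo's model [18], also known as the Bradley–Terry model [3], ranks the objects by the strengths $r_i>0$ that maximize

$$\prod_{i\ne j}\Big(\frac{r_i}{r_i+r_j}\Big)^{a_{ij}}.$$

A maximizer that is unique up to scale exists exactly when $A$ is irreducible [13].

Conner and Grant [6] removed this restriction. They applied the model to $A+\varepsilon J$, where every off-diagonal entry of $J$ is 1, and proved that the ranking stabilizes as $\varepsilon\downarrow0$. The limit is the *extended ranking* (see also [7]). It involves no numerical parameter, but it does involve the choice of $J$, and their paper ends by asking about that choice. In particular, they suggest using a whole cone of perturbations and selecting the ordering whose region has the greatest metric density at the origin. They doubt that this can be done efficiently. We determine how far that ordering can be from theirs and how well it can be computed.

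General perturbations appear as conjugate priors in Davidson and Solomon [8]. Yan [17] studied the perturbation supported on the compared pairs, and Glickman [14] compared uniform pseudo-games with phantom players. Fageot et al. [9] proved a stability estimate under a Gaussian prior, with a constant that diverges as the regularization vanishes. A recent survey is [10]. We know of no earlier estimate comparing different vanishing perturbations uniformly in $A$, and of no earlier result on the density proposal.

**Definition** A *perturbation* is an irreducible outcome matrix $B$. Let $p^\varepsilon_{ij}(A,B)$ be the value of $r_i/(r_i+r_j)$ in Zermelo's model for $A+\varepsilon B$, and let $p_{ij}(A,B)$ be its limit as $\varepsilon\downarrow0$. We say that $B$ *produces* a linear ordering $\pi$ if, for all small $\varepsilon$, this model ranks the objects in the order $\pi$ without ties.

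The function $\varepsilon\mapsto p^\varepsilon_{ij}$ is semi-algebraic. Hence, as in [6], the limit exists and $p^\varepsilon_{ij}-\frac12$ has constant sign for small $\varepsilon$ (see [1]). Rescaling $A$ or $B$ changes neither the limit nor this sign.

Write $b(X,Y)=\sum_{i\in X,j\in Y}b_{ij}$, and similarly for other matrices. Put

$$\omega(B)=\sup_A\binom n2^{-1}\sum_{i<j}|p_{ij}(A,B)-p_{ij}(A,J)|,\qquad
\kappa(B)=\frac1{n^2}\max_S\big|b(S,S^c)-|S||S^c|\big|.$$

Smallness of $\kappa$ is a quasi-randomness condition in the sense of [5]. Our first theorem says that it identifies the perturbations that can replace $J$. All implied constants in this paper are absolute.

**Theorem 1.1** *Every perturbation $B$ satisfies*

$$\omega(B)=O\Big(\sqrt{\kappa(B)\log(2+1/\kappa(B))}\Big),$$

*where the right side is $0$ if $\kappa(B)=0$. If $B$ is scaled so that its entries sum to $n(n-1)$, then also $\kappa(B)=O(\omega(B)^{1/6}+1/n)$. Thus, for perturbations so scaled and $n\to\infty$, we have $\omega\to0$ if and only if $\kappa\to0$.*

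**Definition** Let $\mathscr C$ be the cone of all nonnegative matrices with zero diagonal, and let $\mathscr C_\varepsilon$ be its intersection with the Euclidean ball of radius $\varepsilon$ about $0$. Let $\mathscr S_\pi$ be the set of perturbations $B$ for which Zermelo's model for $A+B$ gives the ordering $\pi$ without ties. The *density* of $\pi$ is

$$\rho_A(\pi)=\lim_{\varepsilon\downarrow0}\frac{\operatorname{vol}(\mathscr S_\pi\cap\mathscr C_\varepsilon)}{\operatorname{vol}\mathscr C_\varepsilon}.$$

An ordering of maximal density is called *densest*.

When $A=0$ every ordering is densest, so a useful distance between orderings must discount ties. We use the pseudometric

$$d_A(\pi,\pi')=\binom n2^{-1}\sum|2p_{ij}(A,J)-1|,$$

summed over the pairs $\{i,j\}$ on which $\pi$ and $\pi'$ disagree. Let $\pi_A$ be the extended ranking, with ties broken arbitrarily. In a round robin played with the probabilities $p_{ij}(A,J)$, the expected proportion of upsets relative to $\pi$ exceeds that relative to $\pi_A$ by exactly $d_A(\pi,\pi_A)$.

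**Theorem 1.2** *For every $A$ the densities exist and sum to 1. Moreover:*

1. *All but a fraction $n^{-2n}$ of the directions $B$ in $\mathscr C$ satisfy $\omega(B)\le4(\log n/n)^{1/4}$.*
2. *For every $A$, every densest ordering $\pi$ satisfies $d_A(\pi,\pi_A)\le8(\log n/n)^{1/4}$.*
3. *There is a constant $c>0$ such that, for every sufficiently large $n$, some integer outcome matrix $A$ has $d_A(\pi,\pi_A)\ge c(\log n/n)^{1/4}$ for all of its densest orderings $\pi$.*

So the two methods agree asymptotically in this distance. Unless P = NP, no polynomial-time method approximates the density method with a better worst-case exponent than the extended ranking does.

**Theorem 1.3** *Let the input be an integer outcome matrix $A$, written in binary.*

1. *An ordering within $d_A$-distance $9(\log n/n)^{1/4}$ of every densest ordering can be found in deterministic polynomial time.*
2. *For every fixed $\delta>0$, it is NP-hard to find an ordering within $d_A$-distance $n^{-1/4-\delta}$ of some densest ordering. In particular, finding a densest ordering is NP-hard.*

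We prove Theorem 1.1 in §2, Theorem 1.2 in §3 and Theorem 1.3 in §4. In §5 we apply Theorem 1.1 to another perturbation suggested in [6].

## 2 Proof of the comparison theorem

Put $x_i=\log_2r_i$, $\sigma(t)=1/(1+2^{-t})$ and $p_{ij}(x)=\sigma(x_i-x_j)$. For a real matrix $M$, write $\bar m_{ij}=m_{ij}+m_{ji}$ and

$$G^M_S(x)=\sum_{i\in S,\,j\notin S}\big(m_{ij}p_{ji}(x)-m_{ji}p_{ij}(x)\big).$$

This expression is additive in $S$, and the numbers $G^M_{\{i\}}$ form the gradient of the concave base-2 log-likelihood. Zermelo's solution is therefore characterized by the *balance equations* $G^M_S(x)=0$.

Call $S$ an *upper set* of a vector $z$ if $z_i\ge z_j$ whenever $i\in S$ and $j\notin S$. Summing over upper sets of a difference of solutions is a discrete form of the $L^1$ method for nonlinear elliptic equations [4].

**Lemma 2.1** *If $M$ is nonnegative and $S$ is an upper set of $x-y$, then*

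$$G_S^M(y)-G^M_S(x)=\sum_{i\in S,\,j\notin S}\bar m_{ij}|p_{ij}(x)-p_{ij}(y)|.$$

*Consequently, $\bar m_{ij}|p_{ij}(x)-p_{ij}(y)|\le\sum_l|G^M_{\{l\}}(x)-G^M_{\{l\}}(y)|$ for all $i\neq j$.*

*Proof* Each summand of $G^M_S$ equals $m_{ij}-\bar m_{ij}p_{ij}$, and $p_{ij}(x)\ge p_{ij}(y)$ on $S\times S^c$. For the second assertion, note that every pair is separated by some upper set. □

A *league* is a set of objects with prescribed *heights* $h_i$ and with $a_{ij}=2^{h_i}$ for distinct members $i,j$. Its submatrix is balanced at $h$. By Lemma 2.1, if the terms in its members' balance equations that do not come from this submatrix tend to 0, then

$$x_i-x_j\to h_i-h_j\quad\text{within the league.}\tag{2.1}$$

For a real matrix $E$, let $\|E\|$ be the maximum, over all sets $S$ and all orderings, of

$$\sum_{i\in S,\,j\notin S}\big(e_{ij}\mathbf 1[j\text{ above }i]-e_{ji}\mathbf 1[i\text{ above }j]\big).\tag{2.2}$$

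Complementing $S$ changes the sign of (2.2). If the objects are ordered by the ringing of independent exponential clocks of rates $r_i$, then $i$ is above $j$ with probability $p_{ij}(x)$. Averaging (2.2) gives $|G^E_S(x)|\le\|E\|$ for every $x$.

**Lemma 2.2** *For every outcome matrix $A$, perturbation $B$ and $\varepsilon>0$,*

$$\binom n2^{-1}\sum_{i<j}|p^\varepsilon_{ij}(A,B)-p^\varepsilon_{ij}(A,J)|\le\frac{\sqrt{8\|B-J\|}}{n}.$$

*The same bound therefore holds for $\omega(B)$.*

*Proof* Put $E=B-J$ and $M=A+\varepsilon J$. Let $x$ and $y$ be the solutions for $A+\varepsilon B$ and $M$. Number the objects so that $x-y$ is nonincreasing, and put $z_{ij}=|p_{ij}(x)-p_{ij}(y)|$. We have $G^M_S(y)-G^M_S(x)=\varepsilon G^E_S(x)$ and $\bar m_{ij}\ge2\varepsilon$. Lemma 2.1 gives

$$\sum_{i\le l<j}z_{ij}\le\|E\|/2\qquad(1\le l<n).$$

Adding these inequalities yields $\sum_{i<j}(j-i)z_{ij}\le(n-1)\|E\|/2$. For any $s>0$, at most $s(n-1)$ pairs have $j-i\le s$. Hence

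$$\sum_{i<j}z_{ij}\le(n-1)\big(s+\|E\|/(2s)\big).$$

Now take the infimum over $s$. □

*Proof of Theorem 1.1* Write $\kappa=\kappa(B)$, $\omega=\omega(B)$ and $E=B-J$. For disjoint $X,Y$,

$$\bar e(X,Y)=e(X,X^c)+e(Y,Y^c)-e(X\cup Y,(X\cup Y)^c),$$

so $|\bar e(X,Y)|\le3\kappa n^2$. If $X_1,Y_1,X_2,Y_2,\dots$ are disjoint, then

$$\Big|\sum_l\bar e(X_l,Y_l)\Big|\le12\kappa n^2.\tag{2.3}$$

Indeed, the sum is the expectation of $\sum_{l,l'}\zeta_l\zeta_{l'}\bar e(X_l,Y_{l'})$ for independent random signs $\zeta_l$, and each realization is a signed sum of four terms $\bar e(X,Y)$.

The quantity (2.2) is $e(S,S^c)$ minus the sum of $\bar e_{ij}$ over the pairs in $S\times S^c$ with $i$ above $j$. As in [11], halve the ordering repeatedly, $L$ times in all. Among these pairs, those first separated at a given step contribute a sum of the form (2.3). The set of all pairs in $S\times S^c$ that are never separated also has this form, and it has at most $n^22^{-L}$ members. Since $|\bar e_{ij}|\le\bar e_{ij}+4$, we obtain

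$$\|E\|\le(12L+13)\kappa n^2+4n^22^{-L}.$$

Take $L=\lceil\log_2(2+1/\kappa)\rceil$, or let $L\to\infty$ if $\kappa=0$. Lemma 2.2 gives the first assertion.

For the second, put $\beta=\max(\omega^{1/6},1/n)$. Since $\kappa\le1$, we may assume $\beta\le1/20$. Partition the objects into sets $X,Y,Y'$, each of size at least $\beta n$, and choose $p,p'\in(0,1)$ with

$$|Y|(2p-1)+|Y'|(2p'-1)=0.$$

Choose heights $h$, constant on each part, with $p_{ij}(h)=p$ on $X\times Y$ and $p_{ij}(h)=p'$ on $X\times Y'$. Let $A$ consist of the two leagues $X$ and $X^c$, with no comparisons between them.

By (2.1), $p_{ij}(A,B)$ takes constant values $\tilde p,\tilde p'$ on these two rectangles. The balance equation for $X$ gives

$$b(X,X^c)=\tilde p\,\bar b(X,Y)+\tilde p'\,\bar b(X,Y').$$

For the perturbation $J$ the two values are $p,p'$, because both increase with the relative shift of the leagues. Thus $|\tilde p-p|$ and $|\tilde p'-p'|$ are at most $\omega/\beta^2\le\beta^4$, and

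$$\big|b(X,X^c)-p\,\bar b(X,Y)-p'\,\bar b(X,Y')\big|\le\beta^4n^2.\tag{2.4}$$

Write $\gamma(X,Y)=\bar b(X,Y)/(|X||Y|)$ and $\gamma(X)=\gamma(X,X^c)$. Apply (2.4) with $p=p'=\frac12$, and again with $p=\frac12+\frac{|Y'|}{2n}$ and $p'=\frac12-\frac{|Y|}{2n}$. Subtracting gives $|\gamma(X,Y)-\gamma(X,Y')|\le4\beta$, so $|\gamma(X,Y)-\gamma(X)|\le4\beta$. Exchanging $X$ and $Y$, we get $|\gamma(X)-\gamma(Y)|\le8\beta$.

Call $S$ *medium* if $3\beta n\le|S|\le n-3\beta n$. Given medium sets $S,S'$, we may complement either of them so that at least $n/4$ objects lie outside both. Comparing each with a set $Y$ of $\lceil\beta n\rceil$ such objects gives $|\gamma(S)-\gamma(S')|\le16\beta$. By the scaling of $B$, the average of $\gamma$ over sets of size $\lfloor n/2\rfloor$ is 2. With (2.4) for $p=p'=\frac12$, this shows that $b(S,S^c)=|S||S^c|+O(\beta n^2)$ for all medium $S$.

Finally, let $|S|<3\beta n$, and take a disjoint set $Y$ of size $\lceil3\beta n\rceil$. Both $Y$ and $S\cup Y$ are medium, so

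$$\bar b(S,S^c)\le\bar b(Y,Y^c)+\bar b(S\cup Y,(S\cup Y)^c)=O(\beta n^2).$$

This covers small sets and their complements. Hence $\kappa=O(\beta)$. □

## 3 Properties of densest orderings

### 3.1 Properties valid for all outcome matrices

A *random perturbation* has independent off-diagonal entries, each the absolute value of a centred Gaussian variable, scaled to have mean 1. Its direction is uniform in $\mathscr C$, and its entries have variance less than 1. Gaussian concentration [2] gives, for $y\ge0$,

$$\Pr\Big(\sum\lambda_{ij}(b_{ij}-1)>y\Big)\le e^{-y^2/(4s)}\quad\text{whenever }\sum\lambda_{ij}^2\le s.\tag{3.1}$$

**Lemma 3.1** *The density $\rho_A(\pi)$ exists and is the probability that a random perturbation produces $\pi$. The densities sum to 1.*

*Proof* For each perturbation $B\in\mathscr C_1$, the indicator of $\varepsilon B\in\mathscr S_\pi$ is constant for small $\varepsilon$, with a value depending only on the direction of $B$. Dominated convergence proves the first assertion.

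Raising $b_{ij}$ changes the solution, since the balance equation for $i$ cannot hold at the same point for both matrices. Adding the two strict optimality inequalities shows that $p_{ij}$ strictly increases. By Fubini's theorem, ties occur only on a null set. So the volume ratios sum to 1 for each $\varepsilon$. □

From now on, put $Z=n^{3/2}\sqrt{\log n}$, so that $\sqrt Z/n=(\log n/n)^{1/4}$.

*Proof of Theorem 1.2, parts 1 and 2* Each of the $2^nn!\le n^{2n}$ sums (2.2) involves at most $n^2/4$ entries. By (3.1), $\Pr(\|B-J\|>2Z)\le n^{-2n}$. Lemma 2.2 gives part 1.

A densest ordering $\pi$ has density at least $1/n!>n^{-2n}$. It is therefore produced by some $B$ that obeys the bound in part 1. If $i$ is above $j$ in $\pi$ and below $j$ in $\pi_A$, then $p_{ij}(A,B)\ge\frac12\ge p_{ij}(A,J)$. Hence $d_A(\pi,\pi_A)\le2\omega(B)$. □

### 3.2 A family of extremal tournaments

One construction gives both the lower bound and the hardness result. Let $\Phi$ be a formula in conjunctive normal form with at most $k$ variables, between 1 and $k$ clauses, and at most three literals per clause. Put $\alpha=1/(c_1k)$, where $c_1$ is a sufficiently large absolute integer, and let $n\ge\alpha^{-100}$. Implied constants in §§3.2–3.4 do not depend on $c_1$. Choose an integer $\nu$ between $\alpha^2\sqrt Z$ and $2\alpha^2\sqrt Z$, and set

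$$K=\lceil\alpha^6n/\nu\rceil,\qquad g=\lfloor n^{1/8}\rfloor,\qquad\mu=\lceil n^{2/3}\rceil.$$

Then $\nu^2\asymp\alpha^4Z$, $K\nu\asymp\alpha^6n$, and

$$K\nu^2/n^2\ge\alpha^8(\log n/n)^{1/4}.\tag{3.2}$$

**Proposition 3.2** *In time polynomial in $n$, one can construct an integer outcome matrix $A$ and, for each variable $u$, a set $\mathscr P_u$ of $4K\nu^2$ ordered pairs, with no unordered pair used twice, such that:*

1. *Every $(i,j)\in\mathscr P_u$ has $|2p_{ij}(A,J)-1|>1/6$, and $\pi_A$ puts $i$ above $j$ for exactly half of these pairs.*
2. *Say that an ordering sets $u$ true if it puts $i$ above $j$ for all $(i,j)\in\mathscr P_u$, and false if it does so for none. If $\Phi$ is satisfiable, then the partial assignment set by any densest ordering satisfies more than $9/10$ of the clauses.*

Here is the idea. Each variable is a large league tied to a fixed frame by a chain of springs. Each clause has many small leagues, whose order is nearly random unless a suitably displaced variable sorts them. Displacing the variables requires an unlikely perturbation, but sorting concentrates the probability on so few orderings that this cost is repaid.

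**Main leagues.** These are the *frame* $F$, a league $V_u$ for each variable, *links* $W_{u,l}$ for $0<l<K$, and $N$ *floaters*. Put $W_{u,0}=F$ and $W_{u,K}=V_u$.

Their objects occupy *sites* numbered $s=1,2,\dots$. A *couple* at site $s$ with offset $o$ consists of two objects of one league, with heights $100ns+o$ and $-100ns+o$. Thus each site has an upper and a lower half. Offsets are 0 unless stated otherwise. The sites are as follows.

* For each $u$, one site holds $\lceil\alpha n\rceil$ couples of $V_u$.
* For each $u$ and $1\le l\le K$, a *spring* holds $\nu$ couples of $W_{u,l}$, together with $\nu$ couples of $W_{u,l-1}$ at each of the offsets $1$ and $-1$.
* A *cell* holds $g$ floaters, each a single couple. Every clause has the same number of cells, chosen so that $\alpha^4n\le N\le2\alpha^4n$.
* The last site holds couples of $F$, in a number specified below.

Let $\mathscr P_u$ consist of the pairs $(i,j)$ in the same half of a spring of $u$, with $i$ at offset 0 and $j$ at offset $\pm1$.

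**Guards and stops.** Each league $C\in\{F,V_1,V_2,\dots\}$ owns two further leagues, its *guards* $U_C$ and $L_C$. Each guard has $\mu$ objects of height 0. The objects listed so far, outside the last site, number at most $n/4$. If $n$ is odd, give $F$ one object of height 0. Fill the last site so that there are $n$ objects in all. It then holds at least $n/4$ couples.

A *stop* is a triple $(C,D,\theta)$, where $C,D$ are distinct main leagues, and it is carried by $U_D$ or by $L_C$. It will prevent $C$ from rising by more than $\theta$ relative to $D$. We use the following stops.

* For every main league $C\ne F$, the guard $U_F$ carries $(C,F,10n)$ and $L_F$ carries $(F,C,10n)$.
* Let $q$ be the $l$th floater of a cell, and put $\theta_q=14n+l\lceil\sqrt n\rceil\le15n$. If its clause contains $u$, then $L_{V_u}$ carries $(V_u,q,\theta_q)$. If the clause contains $\neg u$, then $U_{V_u}$ carries $(q,V_u,\theta_q)$.

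A stop $(C,D,\theta)$ contributes the entries

$$\begin{aligned}a_{ij}&=2^{-h_j-\theta}/|C|&&(i\in U_D,\ j\in C)&&\text{if carried by }U_D,\\
a_{ij}&=2^{h_i-\theta}/|D|&&(i\in D,\ j\in L_C)&&\text{if carried by }L_C.\end{aligned}$$

The same formulas with $C=D$ and $\theta=0$ join each guard to its owner. All other entries between leagues are 0. Clearing denominators gives an integer matrix of polynomial bit length. Since scaling is irrelevant, we analyse the rational matrix.

### 3.3 Equilibria

A *unit* is a main league together with any guards that it owns, and it is denoted by the same letter. A pair of objects in different units is *near* if both belong to guards, both lie in one cell, or both lie in one half of a spring. Otherwise it is *far*.

For a far pair, let $\chi_{ij}\in\{0,1\}$ indicate that $i$ is nominally above $j$. Here the guards $U_C$ come first, then the main objects by height, then the guards $L_C$. For a unit $C$, define

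$$w_C=\sum_{i\in C,\ j\notin C,\ \text{far}}(b_{ij}\chi_{ji}-b_{ji}\chi_{ij}).$$

The coefficients of $w_C$ sum to 0. To see this, match the objects of $U_D$ with those of $L_D$ to form further couples. Between two couples, or between a couple and the extra object of $F$, far pairs point up and down equally often.

Call a perturbation $B$ *good* if $E=B-J$ and $w$ satisfy

$$|e(X,Y)|\le c_0\sqrt{|X||Y|\,n\log n}\quad\text{for all }X,Y,\tag{3.3}$$

$$\sum_C|w_C|\le c_0Z,\qquad\sum_{\text{floaters }q}|w_q|\le c_0\alpha^4Z,\qquad\sum_{0<l<K}|w_{W_{u,l}}|\le c_0\alpha^5Z\ \text{ for each }u.\tag{3.4}$$

The matrix $J$ is good, with $w=0$. For a large absolute $c_0$, a random perturbation satisfies

$$\Pr(B\text{ is not good})\le n^{-N}.\tag{3.5}$$

For (3.3), use (3.1) and a union bound over $4^n$ pairs of sets. For (3.4), consider $\ell$ units containing $s$ objects in all. A signed sum of their $w_C$ has at most $2sn$ nonzero coefficients, each of size at most 2. A union bound over signs gives $\sum|w_C|=O(\sqrt{sn(\ell+N\log n)})$, except with probability $n^{-2N}$. The three bounds correspond to $s=n$, $s=2N$ and $s\le6K\nu$.

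Fix a good $B$, and let $x$ solve the model for $A+\varepsilon B$. Below, $o(1)$ refers to $\varepsilon\downarrow0$, and all assertions are for sufficiently small $\varepsilon$. A quantity is *negligible* if it is $O(2^{-n/2})$.

The *force* of a set of entries of $A$ is $\varepsilon^{-1}\sum a_{ij}p_{ji}(x)$. The balance equation of a guard bounds the total force between it and the main leagues by $O(n^2)$. So $p_{ji}(x)\to0$ for each positive entry $a_{ij}$ between leagues, and (2.1) applies to every league.

For a main league $C$, put $t_C=x_i-h_i$, where $i$ is a fixed object of greatest height in $C$. Normalize $x$ by $t_F=0$. Then $x_j=h_j+t_C+o(1)$ throughout $C$. By the choice of entries, the force of the stop $(C,D,\theta)$ is

$$\varphi_{CD}=(1+o(1))\,f\,2^{t_C-t_D-\theta},\tag{3.6}$$

where $f=O(n^2)$ is the force between the guard carrying it and that guard's owner. Put $\varphi_{CD}=0$ if there is no such stop. The balance equation of the unit $C$ becomes

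$$w_C=\sum_{\text{far}}\bar b_{ij}(p_{ij}-\chi_{ij})+\sum_{\text{near}}(b_{ji}p_{ij}-b_{ij}p_{ji})+\sum_D(\varphi_{CD}-\varphi_{DC}),\tag{3.7}$$

where $i\in C$ and $j\notin C$. The near terms are of three kinds, each estimated by (3.3).

*Springs.* Put $\Delta_{u,l}=t_{W_{u,l}}-t_{W_{u,l-1}}$ and $\psi(\Delta)=4(\sigma(\Delta-1)+\sigma(\Delta+1)-1)$. The function $\psi$ is odd, bounded and strictly increasing. The spring contributes $T_{u,l}$ to $W_{u,l}$ and $-T_{u,l}$ to $W_{u,l-1}$, where

$$T_{u,l}=\nu^2\psi(\Delta_{u,l})+O(\nu\sqrt{n\log n}).\tag{3.8}$$

The errors in (3.8) total $O(k\alpha^6Z)=O(\alpha^5Z)$.

*Cells.* The contribution to a floater $q$ has size at most $\eta_q$, defined as the sum of $\bar b_{ij}$ over its near pairs. We have $\sum_q\eta_q=O(\alpha^4Z)$. When $B=J$, this improves to $O(Ng)=O(\alpha^5Z)$.

*Guards.* These terms affect only $F$ and the $V_u$. Their sizes total $O(k^2\mu^2)=O(\alpha^5Z)$.

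**Lemma 3.3** *Let $B$ be good and $\varepsilon$ sufficiently small.*

1. *Every stop $(C,D,\theta)$ satisfies $t_C-t_D\le\theta$. Hence $|t_C|\le10n$ for all main leagues, and the far sum in (3.7) is negligible.*
2. *If $B=J$, then $|\Delta_{u,l}|\le1/2$ for all $u,l$.*
3. *If $t_{V_u}\ge3n$, then $\Delta_{u,l}>2$ for all $l$. If $t_{V_u}\le-3n$, then $\Delta_{u,l}<-2$ for all $l$.*

*Proof* Sum (3.7) over an upper set $S$ of $t$. Terms internal to $S$ cancel.

Consider a far pair with $i\in C\in S$, $j\in D\notin S$ and $\chi_{ij}=1$. There are three cases: both objects are main and $h_i-h_j\ge100n-2$; or $i\in U_C$ and $j$ is main; or $i$ is main and $j\in L_D$. Since $t_C\ge t_D$, the number $1-p_{ij}$ is negligible in each case. Thus all far terms leaving $S$ are nonnegative up to a negligible error. By (3.6), $\varphi_{DC}$ is negligible for $C\in S$ and $D\notin S$. Consequently,

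$$\sum_{C\in S,\,D\notin S}\varphi_{CD}+\nu^2\sum_{\text{springs joining }S,\,S^c}|\psi(\Delta_{u,l})|=O(Z).\tag{3.9}$$

When $B=J$, the right side is $O(\alpha^5Z)$. This gives $\psi(\Delta_{u,l})=O(\alpha)$ and proves part 2.

For a guard $U_D$, apply (3.9) with $S=\{C:t_C>t_D\}$. For $L_C$, use $S=\{D:t_D\ge t_C\}$. In each case the guard's stops that do not leave $S$ have negligible force. So the stops of any one guard have total force $O(Z)$.

The guard $U_F$ has positive entries against all main objects, so its probabilities of beating them tend to 1. Its balance equation and (3.3) show that its total force is at least $\mu n/2$, which is much larger than $Z$. The force $f$ on its owner is therefore more than twice that of any of its stops. By (3.6), those stops satisfy $t_C-t_D\le\theta$. The same argument applies to $L_F$, so all $|t_C|\le10n$.

It follows that every upper guard tends to $+\infty$ relative to all main objects, and every lower guard to $-\infty$. The preceding argument now applies to every guard. Far pairs of main objects are in nominal order and more than $79n$ apart. This proves part 1.

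For part 3, suppose $t_{V_u}\ge3n$, and abbreviate $t_l=t_{W_{u,l}}$, with similar conventions for $w_l,T_l,\Delta_l$. For $0<l<K$, equations (3.6) and (3.7) give, up to negligible errors,

$$T_{l+1}\ge T_l-|w_l|\ \text{ if }t_l\ge0,\qquad T_l\ge T_{l+1}-|w_l|\ \text{ if }t_l\le3n.\tag{3.10}$$

Truncate $t_0,\dots,t_K$ to $[0,3n]$. Since $K\le n$, some truncated increment is at least 3. This gives an index $l^*$ with $\Delta_{l^*}\ge3$, $t_{l^*}\ge0$ and $t_{l^*-1}\le3n$.

Apply (3.10) successively in both directions from $l^*$. By (3.4), each spring reached has $T_l\ge\nu^2\psi(3)-O(\alpha^5Z)$, so $\Delta_l>2$ by (3.8). This in turn supplies the condition on $t$ for the next step. The case $t_{V_u}\le-3n$ is symmetric. □

We record two consequences. For a floater $q$,

$$\Big|w_q-\sum_D\varphi_{qD}+\sum_D\varphi_{Dq}\Big|\le\eta_q+1.\tag{3.11}$$

The first sum is negligible if $t_q\le0$, and the second if $t_q\ge0$. Hence the forces of all stops involving floaters total at most $\sum_q(|w_q|+\eta_q+2)=O(\alpha^4Z)$. Equation (3.7) then gives

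$$\varphi_{V_uF}-\varphi_{FV_u}=w_{V_u}+O(\alpha^4Z).\tag{3.12}$$

### 3.4 Densities

Two objects are *twins* if they have the same league and height. Permuting twins preserves $A$, and so preserves densities. Call the orbits of orderings under these permutations *classes*. All classes have the same size, so a densest ordering lies in a class of maximal probability. Orderings in the same class set the same partial assignment and put the objects of the floaters in the same order.

**Lemma 3.4** *If the partial assignment set by $\pi$ fails to satisfy at least $1/10$ of the clauses, then the class of $\pi$ has probability at most $2n^{-N/200}$.*

*Proof* Suppose a good $B$ produces an ordering in this class, and consider a clause that is not satisfied. By Lemma 3.3, $t_{V_u}<3n$ for its positive literals and $t_{V_u}>-3n$ for its negative literals. For each stop between a variable and a floater of this clause, the exponent in (3.6) is at most $3n+10n-14n=-n$. So (3.11) says that $w_q$ is within $\eta_q+2$ of

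$$f\,2^{t_q-10n}-f'\,2^{-t_q-10n},$$

where $f,f'\ge0$ do not depend on $q$. This is nondecreasing in $t_q$. Hence, in every cell of the clause,

$$w_q+\eta_q+2\ge w_{q'}-\eta_{q'}-2\tag{3.13}$$

whenever $\pi$ puts the upper object of $q$ above that of $q'$.

We bound the unconditional probability of this event for one cell. Each $\eta_q$ is a sum of at most $8g$ entries, so (3.1) gives

$$\Pr(\eta_q>n^{1/4})\le e^{-n^{1/3}}.\tag{3.14}$$

The $g$ variables $w_q$ of the cell use disjoint entries. Each is a sum of $n-2g$ independent differences of two entries, so they are independent with a common continuous law. Divide the line into $g$ consecutive intervals, each of probability $1/g$. By the Berry–Esseen theorem, an interval of length $3n^{1/4}$ has probability $O(n^{-1/4})<1/g$. Each of our intervals is therefore longer than $3n^{1/4}$.

List the floaters from the top of $\pi$, and let $\beta_1,\dots,\beta_g$ be the numbers of the intervals containing their $w_q$. If (3.13) holds and all $\eta_q\le n^{1/4}$, then $\beta_j\le\beta_i+1$ for $i<j$. There are at most $8^g$ such sequences: the running minimum has at most $4^g$ possibilities, and each term exceeds it by 0 or 1. The event for the cell thus has probability at most

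$$(8/g)^g+ge^{-n^{1/3}}\le n^{-g/10}.$$

We use the following case of Finner's inequality [12]: if events depend on independent variables, and each variable affects at most two events, then the probability of their intersection is at most the product of the square roots of their probabilities. An entry of $B$ affects at most two cells, and at least $N/(10g)$ cells are involved. The intersection therefore has probability at most $n^{-N/200}$. Adding (3.5) completes the proof. □

**Lemma 3.5** *If $\Phi$ is satisfiable, then some class has probability at least $n^{-N/400}$.*

*Proof* Fix a satisfying assignment, and choose a true literal in each clause. Let $H$ be the event that:

* $w_{V_u}\ge\alpha^3Z$ for true $u$, and $w_{V_u}\le-\alpha^3Z$ for false $u$;
* for each floater $q$, we have $w_q\le-\sqrt n$ if the chosen literal of its clause is positive, and $w_q\ge\sqrt n$ otherwise;
* all $\eta_q\le n^{1/4}$.

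We first bound $\Pr(H)$ from below. If $s$ is large and $y/s$ is small, then a sum of $s$ entries deviates from its mean by at least $y$, in a prescribed direction, with probability at least

$$\exp(-O(1+y^2/s)).\tag{3.15}$$

Indeed, split the entries into $\lceil1+2y^2/s\rceil$ nearly equal groups. Require each group to deviate in that direction by at least the square root of its size. By the central limit theorem, each requirement has probability bounded away from 0.

For a league $C$ that is a floater or some $V_u$, let $X_C$ be the sum of $b_{ij}-1$ over $i$ in that league and $j$ in the upper half of the last site. It has at least $n/2$ terms for a floater and at least $\alpha n^2/2$ terms for $V_u$. Write $w_C=X_C+Y_C$. The $X_C$ are independent of one another and of the family of all $Y_C$ and $\eta_q$.

Each $Y_C$ has mean 0. Its variance is at most $2n$ for a floater and at most $n^2$ for $V_u$. By Markov's inequality, (3.1) and (3.14), with probability at least $1/2$ we have, for all $u$ and $q$,

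$$|Y_{V_u}|\le\alpha^3Z,\qquad|Y_q|\le n^{2/3},\qquad\eta_q\le n^{1/4},\qquad\sum_qY_q^2\le20Nn.$$

Condition on such values. Apply (3.15) to $X_{V_u}$ with $y=2\alpha^3Z$, and to $X_q$ with $y=\sqrt n+|Y_q|$. This gives

$$\Pr(H)\ge\exp\big(-O(N+k\alpha^5n\log n)\big)\ge n^{-N/1000},$$

since $k\alpha^5n\le N/c_1$, $n\ge c_1^{100}$, and $c_1$ is large.

Now let $B\in H$ be good. For a true variable, (3.12) gives $\varphi_{V_uF}\ge1$, so $t_{V_u}\ge9n$ by (3.6). Likewise $t_{V_u}\le-9n$ for a false variable. Lemma 3.3 then determines the order in every spring, up to twins.

Consider a clause whose chosen literal is positive. Let $t^*\ge9n$ be the largest $t_{V_u}$ among its positive literals. Its floaters have $t_q\ge t^*-\theta_q\ge-6n$, so $\varphi_{Fq}$ is negligible. By (3.11), one of the at most three forces $\varphi_{V_uq}$ is at least 1. Hence

$$t^*-\theta_q\le t_q\le t^*-\theta_q+O(\log n).$$

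The values $\theta_q$ in a cell are at least $\sqrt n$ apart, so the order in both halves of the cell is determined. A negative chosen literal is treated symmetrically.

Far pairs are in nominal order, so all main objects are now in a fixed order, up to twins. The objects of the guards can be placed in at most $n^{2(k+1)\mu}\le n^{N/1000}$ ways. By (3.5), some class has probability at least $n^{-N/1000}(n^{-N/1000}-n^{-N})\ge n^{-N/400}$. □

*Proof of Proposition 3.2* For $B=J$, Lemma 3.3 puts the objects at offset 0 in each half of a spring between those at offsets $-1$ and $1$, at limiting distance at least $1/2$ from both. Since $2\sigma(1/2)-1>1/6$, part 1 follows. Part 2 follows from Lemmas 3.4 and 3.5. □

*Proof of Theorem 1.2, part 3* Apply Proposition 3.2 to the formula whose only clause is $u$, so that $\alpha$ is an absolute constant. Every densest ordering $\pi$ sets $u$ true, and so disagrees with $\pi_A$ on $2K\nu^2$ pairs of $\mathscr P_u$. Thus $d_A(\pi,\pi_A)\ge2K\nu^2/(3n^2)$. Now use (3.2). □

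## 4 Computational techniques

### 4.1 An explicit rate of convergence

To approximate $\pi_A$, we need to know how small $\varepsilon$ must be. The convergence proofs in [6] give no such bound.

**Proposition 4.1** *If the entries of $A$ are integers not exceeding $a\ge1$, then*

$$|p^\varepsilon_{ij}(A,J)-p_{ij}(A,J)|=O(an^9\varepsilon^{1/n})\quad\text{for all }i\ne j.$$

*Proof* Put $\xi=\varepsilon^{1/n}$ and $\tau=\log_2(1/\varepsilon)$. We may assume that $an^9\xi$ is below a small absolute constant. Let $x$ be the solution for $A+\varepsilon J$. By a *component* we mean a strongly connected component of the graph with an edge $i\to j$ whenever $a_{ij}>0$.

Suppose an edge $i\to j$ joins different components. The set of objects that can reach $i$ omits $j$ and has no entering edge. Its balance equation gives

$$a_{ij}p_{ji}(x)\le\varepsilon n^2.\tag{4.1}$$

On a component, let $\hat x$ be Zermelo's solution for its submatrix. Each gap between consecutive values of $\hat x$ is crossed by an upward edge, which contributes a term of size at least $1/2$ to the balance equation of the upper part. The gap is therefore at most $\log_2(an^2/2)$, and all $p_{ij}(\hat x)\ge(an^2)^{1-n}$.

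By (4.1) and Lemma 2.1, $|p_{ij}(x)-p_{ij}(\hat x)|\le\varepsilon n^4$ for compared pairs in the component. Since $\varepsilon(an^2)^{n-1}\le\xi$, the relative errors in $p_{ij}$ and $p_{ji}$ are at most $n^4\xi$. Summing along paths shows that

$$x-\hat x\text{ varies by }O(n^5\xi)\text{ on each component.}\tag{4.2}$$

This also holds for the solution at any smaller value of $\varepsilon$.

We now use the familiar rounding of potentials by a shifted grid. The numbers $x_i/\tau$ leave a gap of length at least $1/n$ modulo 1. After adding a constant to $x$, we may assume that their fractional parts lie in $[0,1-1/n]$. Put $v_i=\lfloor x_i/\tau\rfloor$. Then

$$v_i-v_j=l\ge1\quad\text{implies}\quad x_i-x_j\ge(l-1+1/n)\tau.\tag{4.3}$$

By (4.2), the gaps of $x$ within a component are at most $\log_2(an^2)<\tau/n$. Hence $v$ is constant on components. If $v_i\le v_j$, then $x_i-x_j\le(1-1/n)\tau$, so $p_{ji}(x)\ge\varepsilon/(2\xi)>\varepsilon n^2$. By (4.1), every edge between components therefore has $v_i-v_j\ge1$.

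For $s>0$, put $\varepsilon'=2^{-s}\varepsilon$, $y=x+sv$ and $M=A/\varepsilon'+J$. By (4.3), $|p_{ij}(y)-p_{ij}(x)|\le\xi$ for all pairs. For an edge between components, compare $a_{ij}p_{ji}(y)/\varepsilon'$ with $a_{ij}p_{ji}(x)/\varepsilon$. If $v_i-v_j=1$, their ratio lies in $[1,1+\xi]$. If $v_i-v_j\ge2$, both are at most $a\xi$. Using (4.1) and the balance equations for $x$, we get $G^M_S(y)=O(an^4\xi)$ for every union $S$ of components.

Let $x'$ be the solution for $M$. By (4.2), there is a vector $y'$ within $O(n^5\xi)$ of $y$ in each coordinate such that $x'-y'$ is constant on components. The $O(n^2)$ terms of $G^M_S(y)$ each have size $O(n^2)$, and passing to $y'$ multiplies each by $1+O(n^5\xi)$. Thus $G^M_S(y')=O(an^9\xi)$.

If $p_{ij}(x')\ne p_{ij}(y')$, then $i$ and $j$ are separated by an upper set of $x'-y'$ that is a union of components. Lemma 2.1 gives $|p_{ij}(x')-p_{ij}(y')|=O(an^9\xi)$. The same bound follows for $|p_{ij}(x')-p_{ij}(x)|$. Let $s\to\infty$. □

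### 4.2 The threshold for approximation

*Proof of Theorem 1.3* For part 1, take $\varepsilon=(c_2an^{10})^{-n}$, with an absolute integer $c_2$ that makes the error in Proposition 4.1 at most $1/(4n)$. The gap argument in that proof places the solution for $A+\varepsilon J$, normalized by $x_1=0$, in a box of polynomial size.

The log-likelihood is concave, its first and second derivatives are $O(an)$, and it can be evaluated to any required number of digits in polynomial time. The ellipsoid method [15] therefore finds, in polynomial time, a point whose value is so nearly optimal that its gradient has $\ell^1$ norm at most $\varepsilon/(2n)$. By Lemma 2.1, the probabilities at this point are within $1/(4n)$ of $p^\varepsilon_{ij}(A,J)$, and so within $1/(2n)$ of $p_{ij}(A,J)$.

Sort its coordinates. Every pair on which the result disagrees with $\pi_A$ has $|2p_{ij}(A,J)-1|\le1/n$. Since $1/n\le(\log n/n)^{1/4}$, part 1 follows from Theorem 1.2 and the triangle inequality.

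For part 2, we use Håstad's theorem [16]: it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which no assignment satisfies more than $9/10$ of the clauses. Given $\Phi$, apply Proposition 3.2 with $n=\alpha^{-m}$, for a fixed integer $m\ge\max(100,10/\delta)$. By (3.2),

$$n^{-1/4-\delta}<K\nu^2/(3n^2).$$

Suppose $\pi'$ is within $n^{-1/4-\delta}$ of a densest ordering $\pi$. Pairs in the sets $\mathscr P_u$ have weight greater than $1/6$, so $\pi'$ and $\pi$ disagree on fewer than $K\nu^2$ of them.

Declare $u$ true exactly when $\pi'$ puts $i$ above $j$ for a majority of the $4K\nu^2$ pairs $(i,j)\in\mathscr P_u$. This assignment extends the partial assignment set by $\pi$. If $\Phi$ is satisfiable, it therefore satisfies more than $9/10$ of the clauses. Counting the satisfied clauses distinguishes the two cases. □

## 5 Related models

Conner and Grant also asked about perturbing only those pairs that have been compared, which is the model later studied by Yan [17]. Because Theorem 1.1 is uniform in $A$, it applies to perturbations that depend on the data.

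**Corollary 5.1** *Suppose that the undirected graph of compared pairs is connected and $d$-regular, with adjacency matrix $B$, and that all eigenvalues of $B$ other than $d$ have absolute value at most $\lambda$. Then, whatever the outcomes,*

$$\binom n2^{-1}\sum_{i<j}|p_{ij}(A,B)-p_{ij}(A,J)|=O\Big(\sqrt{(\lambda/d)\log(2+d/\lambda)}\Big).$$

*Proof* The nonzero Laplacian eigenvalues lie in $[d-\lambda,d+\lambda]$, so $b(S,S^c)$ lies between the two values $(d\pm\lambda)|S||S^c|/n$. Hence $\kappa(nB/d)\le\lambda/(4d)$, and Theorem 1.1 applies. □

When $\lambda=O(\sqrt d)$, the bound is $O(d^{-1/4}\sqrt{\log d})$, independently of $n$. Lemma 2.2 holds for every $\varepsilon>0$, so it also compares the finite $\varepsilon$ models of [6].

Our comparisons between models are averages over pairs, and they do not control the position of an individual object. The constants have not been optimized. The matrices of §3.2 have exponentially large entries, and we leave open whether the lower bound and the hardness result persist when each pair is compared at most once. The phantom-object perturbation of [6] is not covered by these results.
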